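# The Audience Needed for Fair Exploration: Tight Bounds for Non-Adaptive Recommenders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content creators (CCs) depend on recommendations to reach followers, and luck can leave a better CC behind a worse one. In the quality-based model of network formation, random exploration guarantees a fair outcome to the best CC. Recent work extends this guarantee to all $n$ CCs by coordinating the exploration of $n!$ users. We determine how far such coordination can go. We consider non-adaptive recommenders, which may personalize and correlate recommendations arbitrarily but use no feedback, and which show every user at least four distinct CCs. For fixed $\varepsilon>0$, large $n$ and $0\le\gamma\le n^{-\varepsilon}$, we prove that ex-post fairness with probability at least $1-\gamma$ needs, and can be achieved with,
$$\Theta_\varepsilon\big(n^3\min\{n,\ln(1/\gamma)\}\big)$$
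users. Thus (a) certain fairness takes $\Theta(n^4)$ users, and (b) for $e^{-n}\le\gamma\le n^{-\varepsilon}$, no such recommender saves more than a constant factor over uniform random recommendations.

## 1 Introduction

The income of a content creator (CC) is closely tied to their number of followers. Whom users follow depends in turn on what a recommender system (RS) shows them. A platform that does not yet know which CCs are good has to explore, and the order in which it does so leaves a lasting mark on the follower counts.

Pagan et al. [1] introduced a model of this process in which (a) CCs are ordered by quality, (b) each user receives one recommendation per round, and (c) users follow only CCs who beat all their current followees. Ionescu, Pagan and Hannák [2] called an outcome *ex-post fair* if the follower counts respect the quality order. They proved that uniform random (UR) and preferential attachment (PA) recommendations always end up fair to the best CC. Their simulations show that this guarantee does not extend to the CCs in the middle.

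One remedy is to plan the exploration. Jaoua et al. [4] obtain certain fairness by giving each of the $n!$ orderings of the CCs to a different user. As this is infeasible, they propose giving each ordered pair of CCs to a different user, which is fair after two rounds with $n(n-1)$ users. Two questions remain. First, how many users does a guarantee need when exploration lasts longer than two rounds? Second, with fewer users than that, can planning at least make unfair outcomes much rarer than under UR?

We answer both questions for non-adaptive RSs and large $n$. We show that:

- (a) with $12n^4$ users, one fixed schedule shows every CC to every user and is fair for every quality order, after every round from the second on;
- (b) for each $\varepsilon>0$ there are $c,C>0$ such that, with $m\le cn^4$ users who each see at least four distinct CCs, a uniformly random quality order is treated unfairly with probability at least $n^{-\varepsilon}\exp(-Cm/n^3)$;
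- (c) UR attains this exponent up to a constant factor;
- (d) for polynomially small failure probability, exploring two or three CCs per user takes $(1-o(1))n^2$ or $\Theta(n^3)$ users, respectively.

The main contribution is (b). The restriction to non-adaptive RSs is necessary. Ordered pairs followed by one recommendation of the most followed CC reach a fair absorbing state with $n(n-1)$ users [4].

## 2 Related Work

**Networks.** The model of [1] combines random or popularity-driven meetings with a quality-based decision to follow, and yields Zipf's law for the expected follower counts. The analysis in [2] treats it as an absorbing Markov chain. It was extended in [3] to a range of popularity biases. These works study particular RSs, whereas our lower bound covers every non-adaptive one.

**Fairness.** We use the ex-post notion of [2], which permits ties. The notion in [4] forbids them. Our lower bounds permit ties and our constructions avoid them, so the results hold under either convention.

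**Recommender Systems.** The closest work is [4], whose Theorems 3.2 and 3.3 are the two constructions described above. We reduce the $n!$ users of the first to the optimal order $n^4$. We also show that the second is asymptotically optimal among non-adaptive RSs that show each user at least two CCs.

**Permutation Families.** A family of permutations is $\eta$-approximately min-wise independent if each element of each set $K$ comes first within $K$ with probability $(1\pm\eta)/|K|$. Broder et al. [5] showed that $O(n^2/\eta^2)$ random permutations suffice. For $\eta=1/(2n)$, such a family is a schedule with a fair final state, and our upper bounds adapt their sampling argument. The lower bounds in [5, 6] assume a two-sided estimate on every set up to a given size, so they do not apply here. We assume only inequalities between counts, only for most quality orders, and for lists that may have just four entries.

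Our proof borrows two classical ideas. One is to bias a group of variables along the partial derivatives of a polynomial, as in hypergraph discrepancy [7]. The other is to bound a rare event from below by a change of measure.

## 3 Model

There are $m\ge1$ users and $n\ge2$ CCs. The CCs have labels in $\overline n=\{1,\dots,n\}$ and are strictly ordered by quality. The RS sees the labels but does not know this order. We write $CC_i$ for the $i$-th best CC and $a_i$ for their number of followers. The network starts empty. In each round, every user is recommended one CC and follows them iff they are better than all the user's current followees.

### 3.1 Recommendation Function

An RS is *non-adaptive* if all its recommendations, over a finite or infinite horizon, are drawn in advance and independently of the quality order. Any dependence between users and rounds is allowed.

Repeating a recommendation has no effect. We therefore record only each user's *list* of distinct CCs, in order of first appearance. A user follows $x$ iff $x$ is on their list and all earlier entries are worse than $x$.

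A *schedule* is a tuple of $m$ lists, so a non-adaptive RS is a random schedule. It has *depth at least $T$* if almost surely every list has at least $T$ entries. We write $\mathrm{UR}_T$ for the RS with independent, uniformly random lists of length $T$. The absorbing state reached by UR has the same law as the outcome of $\mathrm{UR}_n$.

### 3.2 Metrics of Interest

- *Fairness.* As in [2], an outcome is *fair* if $a_1\ge\dots\ge a_n$, and *$CC_i$-fair* if fewer than $i$ CCs have more than $a_i$ followers. It is *strictly fair* if $a_1>\dots>a_n$.
- *Failure probability.* This is the probability of an unfair outcome when the quality order is uniformly random. A lower bound on it also holds for the worst quality order.
- *Required audience.* We write $m_T(n,\gamma)$ for the least $m$ such that some non-adaptive RS of depth at least $T$ has failure probability at most $\gamma$.

A *$p$-random subset* contains each element independently with probability $p$. For a vector $\xi$, we put $\xi^S=\prod_{v\in S}\xi_v$. Total variation distance is denoted by $d_{TV}$, and $\ln(1/0)=\infty$.

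## 4 Results

Section 4.1 gives the constructions. Section 4.2 turns fairness into an inequality between polynomials. Section 4.3 deduces that the first four recommendations must be almost uniformly spread, and Section 4.4 derives the lower bounds.

### 4.1 Fair Schedules

*Summary.* Lemma 1 bounds the chance that random lists misorder two CCs of neighbouring quality. Theorem 1 follows by union bounds.

*Take-away.* Polynomially many users suffice to remove luck from the ranking. If the schedule of Theorem 1(b) is randomly relabelled, each user discovers the CCs in a uniformly random order, as under UR. Only the correlation between users changes.

Let $K$ be a set of $k\ge2$ CCs, and let $x,y\in K$ be distinct. Suppose that $K$ consists of the best $k$ CCs, with $x=CC_{k-1}$ and $y=CC_k$. For a given schedule, $a_{k-1}-a_k$ then depends only on $(K,x,y)$. Call it $\mathrm{gap}(K,x,y)$.

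**Lemma 1.** *Under $\mathrm{UR}_T$ with $2\le T\le n$, the gap has positive mean, and $\mathbb P(\mathrm{gap}(K,x,y)\le0)\le\exp(-m/(8n^3))$.*

*Proof.* Let $Y\in\{-1,0,1\}$ be one user's contribution. Let $\alpha_j$ be the probability that their list contains at least $j$ members of $K$. The user follows $y$ iff $y$ is the first member of $K$ on the list. They follow $x$ iff $x$ is the first member, or $y$ is the first and $x$ the second. By symmetry,
$$\lambda:=\mathbb EY=\frac{\alpha_2}{k(k-1)}\ge\frac1{n(n-1)},\qquad \mathbb EY^2\le\frac{2\alpha_1}{k}.$$
A member of $K$ occurs among the first $T-1$ entries with probability at least $\alpha_1/2$. The entry after the first such member lies in $K$ with probability at least $(k-1)/(n-1)$. Hence $\alpha_2\ge\alpha_1(k-1)/(2(n-1))$, and so $\mathbb EY^2\le4(n-1)\lambda$. Bernstein's inequality bounds the probability in question by
$$\exp\Big(-\frac{m\lambda^2}{8(n-1)\lambda+4\lambda/3}\Big)\le\exp\Big(-\frac m{8n^3}\Big).\qquad\square$$

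**Theorem 1.** *Let $2\le T\le n$.*

*(a) For every quality order, $\mathrm{UR}_T$ is strictly fair with probability at least $1-n\exp(-m/(8n^3))$.*

*(b) If $m\ge12n^4$, some schedule of $m$ permutations is strictly fair for every quality order after every round $t\in\{2,\dots,n\}$.*

*(c) The schedule containing each list of length $T$ once is strictly fair for every quality order.*

*Proof.* For (a), apply Lemma 1 to the $n-1$ neighbouring pairs. For (b), draw $m$ independent uniform permutations. There are at most $n^32^{n-2}\le4^n$ choices of $(t,K,x,y)$. Each has a nonpositive gap with probability at most $e^{-3n/2}<4^{-n}$, so some draw makes all gaps positive. In (c), each gap equals its mean under $\mathrm{UR}_T$. $\square$

The cases $T=2$ and $T=n$ of (c) are the constructions of [4].

### 4.2 Swapping Neighbouring Creators

*Summary.* Lemma 2 shows that, in a usually fair schedule, the difference between the exposure of two CCs is usually small. Lemma 3 shows that no CC receives a large share of the early recommendations.

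*Take-away.* Whichever of two neighbouring CCs is better must come out ahead. The only advantage the better one has comes from users who see both, and this advantage must cover every other imbalance.

Throughout Sections 4.2 and 4.3, fix a deterministic schedule with failure probability $\gamma$. Let $f(B,x)$ count the users whose list contains $x$ with exactly the set $B$ before it. For every $k$,
$$\sum_x\sum_{|B|=k}f(B,x)\le m.\tag{1}$$

For an ordered pair $x\ne y$, put $\Omega=\overline n\setminus\{x,y\}$. For $B,W\subseteq\Omega$, define
$$q_B=f(B,x)-f(B,y),\qquad Q(W)=\sum_{B\subseteq W}q_B.$$
Thus $Q$ is a multilinear polynomial in the indicator vector of $W$.

Let $N(W)$ count the users whose list contains both $x$ and $y$, with all other entries before the later of the two lying in $W$. Call $W$ *bad* if $|Q(W)|>N(W)$. Let $\bar N$ be the mean of $N(W)$ for a $\frac12$-random $W\subseteq\Omega$. All these objects depend on $(x,y)$, and $\mathbb E_{x,y}$ averages over ordered pairs.

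**Lemma 2.**

*(a) If $(x,y)$ is uniform and $W$ is a $p$-random subset of $\Omega$, for any $p$, then $\mathbb P(W\text{ is bad})\le2\gamma$.*

*(b) $\mathbb E_{x,y}\bar N\le8m/(n(n-1))$.*

*(c) If elements enter $W$ independently with probabilities at most $\frac12$, then $\mathbb EN(W)\le\bar N$.*

*Proof.* (a) Consider a quality order with $W$ at the bottom, $y$ directly above $W$, and $x$ directly above $y$. Then $y$ has $\sum_{B\subseteq W}f(B,y)$ followers, while $x$ has at most $\sum_{B\subseteq W}f(B,x)+N(W)$. Fairness gives $Q(W)\ge-N(W)$. With $x$ and $y$ swapped, it gives $Q(W)\le N(W)$. So if $W$ is bad, one of the two orders has an unfair outcome. Order $W$ and the remaining CCs at random. Given $|W|$, each of the two orders is uniform, which proves (a).

(b) A list has $2(k-1)$ ordered pairs whose later member is in position $k$. One user therefore contributes at most $\sum_{k\ge2}2(k-1)2^{-(k-2)}=8$ to the sum of $\bar N$ over all pairs.

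(c) $N$ is a sum of indicators of events of the form $B\subseteq W$. $\square$

**Lemma 3.** *If $n$ is large and $\gamma\le1/400$, every CC is among the first five entries of at most $1200\,m/n$ lists.*

*Proof.* Suppose that $x$ is among the first five entries of $\ell$ lists, and put $i=\lfloor n/2\rfloor$. If $x$ is worse than $CC_i$, let $Y$ be the number of these $\ell$ users who follow $x$. Otherwise, let $Y=0$.

Given four other CCs, the probability that $x$ is worse than $CC_i$ and better than all four tends to $1/160$. So $\mathbb EY\ge\ell/200$. A user follows $CC_i$ only if it is the first of the best $i$ CCs on their list, so $\mathbb Ea_i\le m/i\le3m/n$. We have $Y\le a_i$ in fair outcomes and $Y\le\ell$ always. Hence $\ell/200\le3m/n+\gamma\ell$. $\square$

### 4.3 Fairness Forces Uniform Exploration

*Summary.* Lemma 4 constructs two slightly biased distributions that detect chosen coefficients of a polynomial. Lemma 5 uses them to show that the low-degree coefficients of $Q$ are small. Lemma 6 concludes that each of the first four recommendations is almost uniform given the set of earlier ones.

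*Take-away.* Later recommendations cannot repair an imbalance in the first four, however long the lists are. The reason is Lemma 4(c), which bounds the effect of every higher-degree coefficient on the same scale as the effect being measured.

Fix $\rho\in(0,\frac12]$ and set
$$L=\rho^{-2},\qquad\theta=\frac{\rho^{-5}}n,\qquad\Delta=1+\frac{13m}{n^3},\qquad\tau=L\theta\sqrt{n\Delta},$$
$$d=\Big\lceil\frac{5\ln n}{\ln(1/\rho)}\Big\rceil,\qquad\beta=2^{-40d-12}\exp(-2n\tau^2).$$
Note that $n\tau^2=\rho^{-14}\Delta$. In this subsection we assume
$$n\ge n_0(\rho),\qquad\tau\le1,\qquad\gamma\le\rho^5\beta,\tag{H}$$
where $n_0(\rho)\ge\rho^{-5}$ is sufficiently large. In particular, $\Delta\le n$, $m\le n^4$, and Lemma 3 applies. All constants in $O(\cdot)$ are absolute.

Call a family of $r$-sets *admissible* if $r\le2$, or if $r=3$ and each pair lies in at most $\Delta$ members.

**Lemma 4.** *Let $r\in\{1,2,3\}$, and let $V\subseteq\overline n$ be partitioned into $V_1,\dots,V_r$. Let $\mathcal H$ be an admissible family of $r$-sets, each meeting every part. Let $\sigma_S\in\{\pm1\}$ for $S\in\mathcal H$, and $\sigma_S=0$ for other $r$-sets.*

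*Let $\xi$ be a vector of independent uniform signs on $V\setminus V_r$. There are functions $s_j(\xi)\in[-\tau,\tau]$, $j\in V_r$, such that, with $X_\pm=(\xi,\pm s)$ and $\varphi(S)=\frac12(\mathbb EX_+^S-\mathbb EX_-^S)$:*

*(a) $\varphi(S)=0$ if $|S|<r$ or $|S|=r+1$;*

*(b) $|\varphi(S)-\theta\sigma_S|\le2\theta/L$ if $|S|=r$;*

*(c) $|\varphi(S)|\le2|S|^2\theta$ for every $S\subseteq V$.*

*Proof.* Let $\kappa$ equal $L\theta$, $L\theta\sqrt n$ or $\tau$ for $r=1,2,3$, respectively. Then $\kappa\le\tau\le1$. Define
$$g_j=\theta\sum_{S\in\mathcal H:\,j\in S}\sigma_S\,\xi^{S\setminus\{j\}},\qquad s_j=\kappa\sin(g_j/\kappa).$$

Fix $S$ and put $J=S\cap V_r$. If $|J|$ is even, then $\varphi(S)=0$. Otherwise, $\varphi(S)=\mathbb E[\xi^{S\setminus J}s^J]$. Negating all signs in one part $V_i$, $i<r$, negates every $s_j$. So $\varphi(S)=0$ unless $S$ meets every part in an odd number of elements. This proves (a), and it remains to prove (b) and (c) for such sets $S$.

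For $r=1$, both claims follow from $|s_j|\le\theta\le1$ and $|s_j-\theta\sigma_{\{j\}}|\le\theta/(6L^2)$.

For $r\ge2$, choose $I\subseteq S$ with one element from each of $V_1,\dots,V_{r-1}$. Form $\tilde\xi$ by replacing the coordinates in $I$ with independent uniform variables on $[-1,1]$. For smooth $F$, the fundamental theorem of calculus gives
$$\mathbb E[\xi^{S\setminus J}F(\xi)]=\mathbb E[\xi^{S\setminus(J\cup I)}\,\partial_IF(\tilde\xi)].\tag{2}$$
Distinct multilinear monomials in $\tilde\xi$ are orthogonal and have $L^2$ norm at most one. Admissibility therefore gives, at $\tilde\xi$,
$$\|g_j/\kappa\|_2\le\frac1L,\qquad\text{and, for }r=3,\qquad\|\partial_ag_j/\kappa\|_2\le\frac1{L\sqrt n}.$$
Also, $\partial_Ig_j=\theta\sigma_{I\cup\{j\}}$.

Since $|J|$ is odd, $\prod_{j\in J}\sin(g_j/\kappa)$ is an average of functions $\pm\sin G$, where $G=\sum_{j\in J}\pm g_j/\kappa$. For $r=2$ we have $\partial_I\sin G=\cos G\,\partial_IG$. For $r=3$ and $I=\{a,b\}$,
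$$\partial_I\sin G=\cos G\,\partial_IG-\sin G\,\partial_aG\,\partial_bG.$$
In both cases $\kappa|\partial_IG|\le|J|\theta$. For $r=3$, Cauchy–Schwarz and $\Delta\le n$ give
$$\kappa\,\mathbb E|\partial_aG\,\partial_bG|\le\frac{\kappa|J|^2}{L^2n}\le\frac{|J|^2\theta}{L}.$$
By (2), $|\varphi(S)|\le\kappa^{|J|-1}(|J|+|J|^2)\theta$, which proves (c).

If $|S|=r$, then $S=I\cup\{j\}$. The same computation shows that $\varphi(S)$ is within $\theta/L$ of $\theta\sigma_S\,\mathbb E\cos(g_j(\tilde\xi)/\kappa)$. This expectation is within $1/(2L^2)$ of one, which proves (b). $\square$

For $S\subseteq\Omega$, put $q_S^+=\sum_{v\in\Omega\setminus S}q_{S\cup\{v\}}$.

**Lemma 5.** *Assume (H) and let $0\le r\le3$. For each $(x,y)$, let $\mathcal H_{xy}$ be an admissible family of $r$-subsets of $\Omega$. Then*
$$\mathbb E_{x,y}\sum_{S\in\mathcal H_{xy}}\big(|q_S|+|q_S^+|\big)=O(\rho m/n).$$

*Proof.* Fix $p\in\{\frac18,\frac1{16}\}$. Choose $(x,y)$ uniformly, and then a $\rho$-random set $V\subseteq\Omega$. Define
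$$h_S=\sum_{B:\,S\subseteq B\subseteq V}q_Bp^{|B|},\qquad Z=\sum_{S\in\mathcal H_{xy}}|h_S|,\qquad M_k=\sum_{B\subseteq V,\ |B|=k}|q_B|.$$
By (1), $\mathbb EM_k\le2\rho^km/n$. A $k$-set has $2^k$ subsets, and $2k^2(2p)^k\le1$. Hence
$$\sum_{|S|=r}|h_S|\le\sum_{k\ge r}M_k,\qquad\sum_{|S|\ge r+2}2|S|^2|h_S|\le\sum_{k\ge r+2}M_k.\tag{3}$$
The first three steps prove
$$\mathbb EZ=O(\rho^{r+2}m/n).\tag{4}$$

*Step 1: exceptional choices.* Let $\mu$ be the law of a $p$-random subset of $V$. Call $(x,y,V)$ *good* if $\mu(\text{bad})\le\beta$ and $q_B=0$ for all $B\subseteq V$ with $|B|>d$. At most $2m$ coefficients $q_B$ are nonzero. By Lemma 2(a), Markov's inequality and a union bound,
$$\mathbb P(\text{not good})\le2\gamma/\beta+2m\rho^d\le2\rho^5+2/n\le4\rho^5.$$
Since $r+1\le4$, Lemma 3 gives $M_r+M_{r+1}\le2400\,m/n$ for every choice. By (3), the choices that are not good contribute $O(\rho^{r+2}m/n)$ to $\mathbb EZ$.

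*Step 2: change of measure.* Fix a good choice, and take norms with respect to $\mu$. We use the following hypercontractive inequality [8, Theorem 10.21]. A polynomial $F$ of degree at most $d$ in independent Bernoulli($p$) variables, with $p\le\frac12$, satisfies $\|F\|_4\le(\sqrt3\,p^{-1/4})^d\|F\|_2$.

It gives $\|Q\|_4\le4^d\|Q\|_2$. By the Paley–Zygmund inequality, $|Q|\ge\|Q\|_2/2$ with probability at least $2^{-8d-1}$. Removing the bad sets, we find that $N\ge\|Q\|_2/2$ with probability at least $2^{-8d-2}$. Lemma 2(c) now yields
$$\|Q\|_2\le2^{8d+3}\bar N,\qquad\|Q\|_4\le2^{10d+3}\bar N.$$

Let $X=(\xi,s)$ be a random vector on $V$, where $\xi$ consists of independent uniform signs and each $s_j$ is a function of $\xi$ with $|s_j|\le\tau$. Given $X$, put each $v\in V$ into $W$ independently with probability $p(1+X_v)$. Call the resulting law $\nu$.

If $s$ is replaced by zero, then $W$ has law $\mu$. Relative to that case, the likelihood ratio of the pair $(\xi,W)$ has second moment
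$$\mathbb E\prod_j\Big(1+\frac{p\,s_j^2}{1-p}\Big)\le\exp(n\tau^2).$$
Apply Lemma 2(c) conditionally on $X$, and then Cauchy–Schwarz twice. This gives
$$\mathbb E_\nu|Q|\le\bar N+e^{n\tau^2/2}\|Q\mathbf 1_{\text{bad}}\|_2\le\bar N+e^{n\tau^2/2}\|Q\|_4\,\beta^{1/4}\le2\bar N.\tag{5}$$
Expanding the products $\prod_{v\in B}p(1+X_v)$ also gives
$$\mathbb E_\nu Q=\sum_{S\subseteq V}h_S\,\mathbb EX^S.\tag{6}$$

*Step 3: testing the coefficients.* Keep the good choice fixed. If $r=0$, then $Z\le|\mathbb E_\mu Q|\le2\bar N$.

If $r\ge1$, a random partition of $V$ into $r$ parts separates the elements of a given $r$-subset with probability $r!/r^r\ge2/9$. So we can choose a partition for which the members of $\mathcal H_{xy}$ meeting every part contribute at least $2Z/9$ to $Z$. Apply Lemma 4 to these members, with signs satisfying $\sigma_Sh_S=|h_S|$. Using (5) and (6) for $X_+$ and $X_-$, and then (3), we obtain
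$$2\bar N\ge\sum_S\varphi(S)h_S\ge\theta\Big(\frac29Z-2\rho^2\sum_{k\ge r}M_k-\sum_{k\ge r+2}M_k\Big).$$
By Lemma 2(b), both $\mathbb E\bar N$ and $\mathbb E\bar N/\theta$ are $O(\rho^5m/n)$. So the good choices also contribute $O(\rho^{r+2}m/n)$ to $\mathbb EZ$. This proves (4).

*Step 4: separating the degrees.* Put $z=\rho p$. For fixed $(x,y)$ and $|S|=r$,
$$\mathbb E_Vh_S=z^rq_S+z^{r+1}q_S^++\sum_{B\supseteq S,\ |B|\ge r+2}q_Bz^{|B|}.$$
By (1), the absolute value of the last term, summed over $S$ and averaged over $(x,y)$, is $O(\rho^{r+2}m/n)$. Jensen's inequality and (4) therefore give
$$\mathbb E_{x,y}\sum_{S\in\mathcal H_{xy}}|q_S+zq_S^+|=O(\rho^2m/n).$$
This holds for both $z=\rho/8$ and $z=\rho/16$. Taking the difference gives the claimed bound for $q_S^+$, and the bound for $q_S$ follows. $\square$

Let $v_1,v_2,\dots$ be the list of a uniformly random user. Let $P_r$ be the law of $(\{v_1,\dots,v_r\},v_{r+1})$, so that $P_r(S,x)=f(S,x)/m$. Let $U_r$ be the uniform law on the pairs $(S,x)$ with $|S|=r$ and $x\notin S$.

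**Lemma 6.** *Assume (H), and let the schedule have depth at least $T$, where $T\le4$. Then $d_{TV}(P_r,U_r)=O(\rho)$ for all $r<T$. Consequently,*
$$m\ge(1-O(\rho))\,T\binom nT.$$

*Proof.* Let $P$ be any law on the support of $U_r$. Let $\bar P(S,x)$ be the average of $P(S,y)$ over $y\notin S$. Then $d_{TV}(\bar P,U_r)$ is the distance of the law of $S$ from uniform.

For a set $\mathcal L$ of pairs $(S,x)$, put $\mathcal H_{xy}=\{S:(S,x)\in\mathcal L,\ y\notin S\}$. Since $d_{TV}(P,U_r)=\sum(P-U_r)_+$, the triangle inequality gives
$$d_{TV}(P,U_r)\le P(\mathcal L^c)+d_{TV}(\bar P,U_r)+2n\,\mathbb E_{x,y}\sum_{S\in\mathcal H_{xy}}|P(S,x)-P(S,y)|.\tag{7}$$

For $r\le2$, apply (7) to $P_r$, with $\mathcal L$ containing all pairs. The last term is $O(\rho)$ by Lemma 5. The middle term is zero for $r=0$, and is otherwise at most $d_{TV}(P_{r-1},U_{r-1})$. Induction proves the claim for $r\le2$.

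For $r=3$, we first need admissible families. Let $P'$ be the law of $(S,v_4)$, where $S$ is a uniform two-element subset of $\{v_1,v_2,v_3\}$. For $S\subseteq\Omega$,
$$3m\,|P'(S,x)-P'(S,y)|\le|q_S^+|+f(S\cup\{y\},x)+f(S\cup\{x\},y).$$
Summed over $S$ and averaged over $(x,y)$, the last two terms give at most $6m/(n(n-1))=O(\rho m/n)$. The law of $S$ is within $O(\rho)$ of uniform by the case $r=2$. So Lemma 5 and (7) give $d_{TV}(P',U_2)=O(\rho)$.

Call $(S,x)$ *heavy* if $P'(S,x)>2U_2(S,x)$. The heavy pairs have $P'$-mass at most $2d_{TV}(P',U_2)=O(\rho)$. Let $\mathcal L$ consist of the pairs $(B,x)$ such that $|B|=3$, $f(B,x)\ge1$, and no $(S,x)$ with $S\subset B$ is heavy. Then $P_3(\mathcal L^c)\le3P'(\text{heavy})=O(\rho)$.

If a two-element set $S$ lies in a member of $\mathcal H_{xy}$, then $(S,x)$ is not heavy. The number of members containing $S$ is thus at most
$$3mP'(S,x)\le\frac{12m}{n(n-1)(n-2)}\le\Delta.$$
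So the families $\mathcal H_{xy}$ are admissible. Lemma 5, inequality (7) and the case $r=2$ give $d_{TV}(P_3,U_3)=O(\rho)$.

Finally, $P_{T-1}$ is supported on at most $m$ points, while $U_{T-1}$ is uniform on $T\binom nT$ points. $\square$

### 4.4 The Audience Needed for Fairness

*Summary.* Theorem 2 bounds the failure probability from below. Corollary 1 combines it with Theorem 1 to determine the required audience. Corollary 2 treats guarantees for only the best $k$ CCs.

*Take-away.* Certain fairness takes on the order of $n^2$, $n^3$ and $n^4$ users at depths two, three and four. Further exploration costs only a constant factor. From depth four on, UR needs the optimal order of users for every target $e^{-n}\le\gamma\le n^{-\varepsilon}$. In this range, preceding UR with the ordered pairs of [4] therefore saves at most a constant factor in the audience needed for a fair absorbing state.

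**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that the following hold for all sufficiently large $n$.*

*(a) Every non-adaptive RS of depth at least four with $m\le cn^4$ users has failure probability at least $n^{-\varepsilon}\exp(-Cm/n^3)$.*

*(b) For $T\in\{2,3\}$, every non-adaptive RS of depth at least $T$ with $m<(1-\varepsilon)T\binom nT$ users has failure probability greater than $n^{-\varepsilon}$.*

*Proof.* It suffices to treat deterministic schedules and then average. Choose $\rho$ so small that the term $O(\rho)$ in the last bound of Lemma 6 is at most $\min\{\varepsilon,\frac12\}$, and that $200\ln2/\ln(1/\rho)\le\varepsilon/2$. Then
$$\rho^5\beta\ge c_\rho\,n^{-\varepsilon/2}\exp(-Cm/n^3),\tag{8}$$
where $C=26\rho^{-14}$ and $c_\rho>0$ depends only on $\rho$.

Put $c=\rho^{14}/26$. If $m\le cn^4$ and $n$ is large, then $\tau\le1$ and $m<2\binom n4$. At depth at least four, this contradicts the conclusion of Lemma 6. So the last condition of (H) fails, that is, $\gamma>\rho^5\beta$. Now (8) proves (a).

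In (b), we have $m\le n^3$, so again $\tau\le1$ for large $n$. Lemma 6 forces $\gamma>\rho^5\beta$, which exceeds $n^{-\varepsilon}$ for large $n$ by (8). $\square$

**Corollary 1.** *Fix $\varepsilon>0$. As $n\to\infty$, uniformly over $0\le\gamma\le n^{-\varepsilon}$,*
$$m_2(n,\gamma)=(1-o(1))\,n^2,\qquad m_3(n,\gamma)=\Theta(n^3),$$
*and, uniformly also over $4\le T\le n$,*
$$m_T(n,\gamma)=\Theta_\varepsilon\big(n^3\min\{n,\ln(1/\gamma)\}\big).$$

*Proof.* We may assume $\varepsilon<1$. The first two claims follow from Theorem 1(c) and from Theorem 2(b) with an arbitrarily small parameter.

For $T\ge4$, Theorem 1 shows that $\min\{12n^4,\lceil8n^3\ln(n/\gamma)\rceil\}$ users suffice, and $\ln(n/\gamma)\le(1+1/\varepsilon)\ln(1/\gamma)$. Conversely, suppose that $m$ users suffice, and apply Theorem 2(a) with $\varepsilon/2$. Either $m>cn^4$, or $\exp(-Cm/n^3)\le\gamma n^{\varepsilon/2}\le\sqrt\gamma$. The latter gives $m\ge n^3\ln(1/\gamma)/(2C)$. $\square$

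**Corollary 2.** *Let $2\le k\le n$. Consider schedules of permutations whose final outcome is $CC_i$-fair for all $i\le k$ and all quality orders. The least number of users in such a schedule is $\Omega(k^4)$ and $O(k^4\ln(en/k))$.*

*Proof.* By induction on $i$, being $CC_i$-fair for all $i\le k$ gives $a_i\ge a_j$ whenever $i\le k$ and $j>i$. Fix $k$ CCs and consider the orders in which they are the best $k$. Deleting all other CCs from the lists leaves their follower counts unchanged. The resulting schedule on $k$ CCs is always fair, so Theorem 2(a) gives the lower bound for large $k$. For bounded $k$ it is trivial.

For the upper bound, draw independent uniform permutations and put $k'=\min\{k+1,n\}$. The value $\mathrm{gap}(K,x,y)$ depends only on the orders induced on $K$. For $|K|\le k'$, Lemma 1 applied within $K$ shows that it is nonpositive with probability at most $\exp(-m/(8k'^3))$. There are at most $k'^2(en/k')^{k'}$ such triples. So some draw with $m=O(k^4\ln(en/k))$ makes all these gaps positive.

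Then $a_1>\dots>a_k$ for every quality order. For $j>k$, each follower of $CC_j$ saw it before all of the best $k$ CCs. The gap for $K=\{CC_1,\dots,CC_k,CC_j\}$, $x=CC_k$ and $y=CC_j$ therefore gives $a_j<a_k$. $\square$

## 5 Conclusion

The guarantee that exploration gives to the best CC in [2] can be extended to all CCs without feedback, and this takes $\Theta(n^4)$ users. For $16n^3\ln n\le m\le cn^4$, the smallest failure probability among non-adaptive RSs of depth at least four is $\exp(-\Theta(m/n^3))$, a rate that UR already attains. With feedback, $n(n-1)$ users suffice [4].

The bounds are asymptotic, their constants are not optimized, and the schedule of Theorem 1(b) is obtained by sampling. We also leave open whether every non-adaptive RS of depth at least four needs on the order of $n^3\ln n$ users when the permitted failure probability is a constant.
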